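# On the Decode-and-Forward Rate of the Alternative Relaying Diamond Channel with Conferencing Links: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the Gaussian diamond channel whose two half-duplex relays take turns and are joined by rate-limited conferencing links. Huang and Cui showed that decode-and-forward (DF) needs only one of these links, expressed the DF rate in closed form, and determined which link to use. We give a short, self-contained proof of this result, with some constants of the printed formula corrected. One identity shows that conferencing does nothing except widen an interval of usable time fractions. The rate is the maximum over this interval of a concave function that does not depend on the conferencing links. The argument covers both conferencing strategies of Huang and Cui. It also shows that DF achieves capacity at all conferencing rates, provided that the alternating schedule is fixed in advance and no power is moved between odd and even time slots.

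**Index Terms**—Diamond channel, alternative relaying, conferencing, decode-and-forward, cut-set bound.

## I. Introduction

The diamond channel, in which a source reaches a destination only through two parallel relays, was introduced in [2]. For half-duplex relays, the authors in [3] analyzed the alternative relaying scheme, where one relay listens while the other transmits, and found its DF rate. The authors in [4] showed that this scheme is optimal among half-duplex schedules when the product of the two first-hop link capacities equals that of the two second-hop capacities. Interference between the relays was treated in [5].

Conferencing over noiseless side links goes back to [6], and was studied for other diamond models in [7], [8]. Huang and Cui [1] combined it with alternative relaying. Their main result is the solution of the DF rate maximization problem: one-side conferencing is optimal, the rate has a closed form, and the channel gains decide which link is useful [1, Proposition 3.1 and Table I]. Their proof splits a linear program (LP) into two smaller ones. A four-case perturbation lemma, which also draws on an argument of [3], then leads to two parametrizations of each LP, and each LP is solved in six cases.

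We avoid this reduction by eliminating the rates first and optimizing the time fraction last. Within the model of [1], the results are as follows.

1. For either conferencing strategy, the DF rate is $F(t^*)$. Here $F$ is the minimum of two affine functions, and $t^*$ is the median of three explicit numbers. The optimal rates are explicit and use at most one conferencing link (Theorems 3.3 and 4.1).
2. The sign of a single number tells which link, if any, increases the rate (Theorem 3.4).
3. The DF rate equals the cut-set bound for the given schedule and powers. The capacity results of [1] follow as corollaries.

Two statements of [1] need correction as printed, and we prove the corrected versions. They concern some constants in the closed form, and a threshold on $C_{12}+C_{21}$ that must be placed on the appropriate link. Section V gives a counterexample to each printed statement. All comparisons refer to the arXiv version of [1]; we have not examined its later journal version. The separate amplify-and-forward results of [1] are not considered.

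The LP and the DF scheme are those of [1], and the endpoints of our interval in the absence of conferencing are the time fractions of [3]. For a fixed time fraction, the agreement of routing with the cut-set bound is an instance of the max-flow min-cut theorem [9] and of the separation principle of [10]. We invoke neither, since the flow can be written down directly. The contribution is the interval description, which removes the optimization over cases.

Section II fixes the model. Section III contains the proof for conferencing strategy I, and Section IV transfers it to strategy II. Examples are given in Section V, and Section VI concludes. The two standard coding arguments are in the appendices.

*Notation*: $\mathcal C(x)=\log_2(1+x)$, $\bar t=1-t$, and $\operatorname{med}\{x,y,z\}$ is the median of three real numbers.

## II. System Model

The source $S$ reaches relay $i\in\{1,2\}$ over a complex Gaussian link with signal-to-noise ratio (SNR) $\gamma_i$. Relay $i$ reaches the destination $D$ over a complex Gaussian link with SNR $\widetilde\gamma_i$. The noises are independent and memoryless, and there are no other wireless links. Write
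$$a_i=\mathcal C(\gamma_i),\qquad b_i=\mathcal C(\widetilde\gamma_i).$$

The odd slots occupy a fraction $t\in[0,1]$ of the time, and in them the links $S\to1$ and $2\to D$ are active. In the even slots, the links $S\to2$ and $1\to D$ are active. The schedule is chosen in advance. As in [1], each link meets its average power constraint over its own active time.

Noiseless out-of-band links $1\to2$ and $2\to1$ have rates $C_{12},C_{21}\ge0$. Under strategy I, a relay uses its conferencing link only in its own transmitting slots. Under strategy II, it may use the link at all times. The rates available per unit of total time are therefore
$$
(c_{12}(t),c_{21}(t))=\begin{cases}(\bar tC_{12},\ tC_{21}),&\text{strategy I},\\ (C_{12},\ C_{21}),&\text{strategy II}.\end{cases}\tag{1}
$$
*Capacity* means the supremum of the rates achievable under these rules, with arbitrary causal processing at the relays.

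The first-hop and second-hop totals, and their minimum, are
$$A(t)=ta_1+\bar ta_2,\qquad B(t)=tb_2+\bar tb_1,\qquad F(t)=\min\{A(t),B(t)\}.$$
We regard these as functions on the real line. The slopes of $A$ and $B$ are $\alpha=a_1-a_2$ and $\beta=b_2-b_1$.

We assume $a_i+b_i>0$ for $i=1,2$, as the formulas of [1] also require. Otherwise one relay has no wireless link, and the other relay attains the first-hop and second-hop bound $F(t)$ alone, without conferencing.

## III. Conferencing Strategy I

### A. Capacity Upper Bound

Define
$$K(t)=\bar t(a_2+b_1)+c_{12}(t),\qquad L(t)=t(a_1+b_2)+c_{21}(t).$$
Note that $K$ is nonincreasing and $L$ is nondecreasing.

**Theorem 3.1.** *The capacity is at most*
$$C_{\rm cut}=\max_{0\le t\le1}\min\{F(t),K(t),L(t)\}.\tag{2}$$

*Proof:* See Appendix A. ∎

**Remark 3.1.** The bound $C_{\rm upper}$ of [1, Theorems 3.1 and 4.1] is (2) with $K+c_{21}$ and $L+c_{12}$ in place of $K$ and $L$. It thus also counts the conferencing link that crosses a cut backwards. In particular,
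$$C_{\rm cut}\le C_{\rm upper}\le\max_{0\le t\le 1}F(t).\tag{3}$$

### B. DF Achievable Rate

#### 1) Rate Formulation

Let $R_{ij}$ be the rate of the bits that enter at relay $i$ and leave for the destination from relay $j$.

**Theorem 3.2** ([1])**.** *DF achieves the rate $R_{\rm DF}=\max\,(R_{11}+R_{12}+R_{21}+R_{22})$, where the maximum is over $t\in[0,1]$ and $R_{ij}\ge0$ subject to*
$$
\begin{aligned}
R_{11}+R_{12}&\le ta_1, & R_{22}+R_{21}&\le\bar ta_2,\\
R_{22}+R_{12}&\le tb_2, & R_{11}+R_{21}&\le\bar tb_1,\\
R_{12}&\le c_{12}(t), & R_{21}&\le c_{21}(t).
\end{aligned}\tag{4}
$$

*Proof:* See Appendix B. ∎

#### 2) Closed-form Expression for the DF Rate

If $\alpha$ and $\beta$ have the same sign, then $F$ is monotone. Otherwise it peaks where $A$ and $B$ cross, at $t_0=(b_1-a_2)/(\alpha-\beta)$. Hence $F$ is maximized over $[0,1]$ at
$$
t_\infty=\begin{cases}\operatorname{med}\{0,t_0,1\},&\alpha\beta<0,\\ 1,&\alpha\ge0\text{ and }\beta\ge0,\\ 0,&\text{otherwise}.\end{cases}
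$$
The conferencing rates enter only through the two numbers
$$
t_-=\min\Big\{\frac{b_1}{a_1+b_1+C_{21}},\frac{a_2}{a_2+b_2+C_{21}}\Big\},\qquad
t_+=\max\Big\{\frac{b_1+C_{12}}{a_1+b_1+C_{12}},\frac{a_2+C_{12}}{a_2+b_2+C_{12}}\Big\}.\tag{5}
$$
Put $p=b_1/(a_1+b_1)$ and $q=a_2/(a_2+b_2)$. The interval $W=[t_-,t_+]\cap[0,1]$ contains both $p$ and $q$.

**Theorem 3.3.** *In the model of Section II, the capacity equals*
$$R_{\rm DF}=C_{\rm cut}=\max_{t\in W}F(t)=F(t^*),\qquad t^*=\operatorname{med}\{t_-,t_\infty,t_+\}.\tag{6}$$
*It is attained by a solution of (4) with $R_{12}R_{21}=0$, that is, by one-side conferencing.*

*Proof:* Let
$$u=ta_1-\bar tb_1,\qquad v=tb_2-\bar ta_2$$
be the surplus arriving at relay 1 and the spare outgoing capacity of relay 2. Subtracting a common term from $A$ and $B$ gives the identity
$$F=\bar t(a_2+b_1)+\min\{u,v\}=t(a_1+b_2)-\max\{u,v\}.\tag{7}$$

The functions $u-c_{12}$ and $v-c_{12}$ are affine and strictly increasing, and $t_+$ is the larger of their zeros. Likewise, $t_-$ is the smaller of the zeros of $u+c_{21}$ and $v+c_{21}$. Therefore
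$$\min\{u,v\}\le c_{12}\ \text{ for }t\le t_+,\qquad -\max\{u,v\}\le c_{21}\ \text{ for }t\ge t_-,\tag{8}$$
with equality at $t_+$ and $t_-$, respectively.

*Nothing is gained outside $W$.* If $t_+<t\le1$, then $t_+\in W$, and (7) and (8) give $K(t)\le K(t_+)=F(t_+)$. If $0\le t<t_-$, then similarly $L(t)\le L(t_-)=F(t_-)$. Hence $C_{\rm cut}\le\max_WF$.

*Inside $W$, the rate $F(t)$ is achieved.* Fill the two direct paths, and send what is left across a conferencing link:
$$
\begin{aligned}
R_{11}&=\min\{ta_1,\bar tb_1\},& R_{12}&=\max\{0,\min\{u,v\}\},\\
R_{22}&=\min\{\bar ta_2,tb_2\},& R_{21}&=\max\{0,-\max\{u,v\}\}.
\end{aligned}\tag{9}
$$
The last row of (4) holds by (8). The other constraints and the total are read off from the signs of $u$ and $v$.

- If $u,v\ge0$, then $R_{11}=\bar tb_1$, $R_{22}=\bar ta_2$ and $R_{21}=0$. The links $S\to1$ and $2\to D$ have room $u$ and $v$ left, so $R_{12}=\min\{u,v\}$ fits. The total is $F$ by (7).
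- If $u,v\le0$, then $R_{11}=ta_1$, $R_{22}=tb_2$ and $R_{12}=0$. The links $1\to D$ and $S\to2$ have room $-u$ and $-v$ left, so $R_{21}=-\max\{u,v\}$ fits. The total is $F$ by (7).
- If the signs are opposite, then $R_{12}=R_{21}=0$. The total is $A$ when $u<0<v$ and $B$ when $v<0<u$. This is $F$, because $A-B=u-v$.

Together with Theorems 3.1 and 3.2, this yields
$$\max_WF\le R_{\rm DF}\le\text{capacity}\le C_{\rm cut}\le\max_WF.$$
Since $F$ is concave, its maximum over $W$ is taken at the point of $W$ nearest to $t_\infty$, which is $t^*$. ∎

To select the link, let $\Delta=b_1b_2-a_1a_2$ and
$$
\sigma=\begin{cases}\alpha,&\Delta>0,\\ \beta,&\Delta<0,\\ \operatorname{med}\{\alpha,0,\beta\},&\Delta=0.\end{cases}
$$

**Theorem 3.4.** *Without conferencing, the DF rate is $R_0=\max\{F(p),F(q)\}$. With conferencing, the following hold.*

1. *If $\sigma>0$, then $R_{\rm DF}=F(\min\{t_+,t_\infty\})$. This rate does not depend on $C_{21}$ and is attained with $R_{21}=0$. It exceeds $R_0$ if and only if $C_{12}>0$.*
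2. *If $\sigma<0$, then $R_{\rm DF}=F(\max\{t_-,t_\infty\})$. This rate does not depend on $C_{12}$ and is attained with $R_{12}=0$. It exceeds $R_0$ if and only if $C_{21}>0$.*
3. *If $\sigma=0$, then $R_{\rm DF}=R_0$ for all $C_{12}$ and $C_{21}$.*

*Proof:* Without conferencing, $W$ is the closed interval $J$ between the zeros $p$ of $u$ and $q$ of $v$. The difference $p-q$ has the sign of $\Delta$. If $\Delta>0$, then $u<v$ on $J$, so $F=A$ in a neighborhood of $J$. If $\Delta<0$, then likewise $F=B$ there. If $\Delta=0$, then $J=\{p\}$ and $A(p)=B(p)$. In each case $\max_JF=R_0$.

It follows that near $J$ the function $F$ is strictly increasing if $\sigma>0$, and strictly decreasing if $\sigma<0$. If $\sigma=0$, the points of $J$ are local maxima, hence global maxima by concavity. This proves 3).

Let $\sigma>0$. This forces $a_1,b_2>0$, so $m=\max\{p,q\}<1$. Thus $t_\infty>m$ and $t^*=\min\{t_+,t_\infty\}\ge m$. At $t^*$ we have $u,v\ge0$, so (9) gives $R_{21}=0$. Moreover, $F(t^*)>F(m)=R_0$ exactly when $t_+>m$, which by (5) means $C_{12}>0$. This proves 1). Exchanging the relay labels, and $t$ with $\bar t$, replaces $\sigma$ by $-\sigma$ and gives 2). ∎

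**Remark 3.2.** These theorems contain Table I of [1]. Its first three rows are
$$\alpha,\beta>0;\qquad \alpha>0\ge\beta,\ \Delta>0;\qquad \beta>0\ge\alpha,\ \Delta<0,$$
which together say exactly that $\sigma>0$. Its next three rows have $\sigma\le0$, and its last three have $\sigma=0$.

The functions in [1, (18), (20)] are
$$r_1(k)=F\Big(\frac{b_1+k}{a_1+b_1}\Big),\qquad r_2(k)=F\Big(\frac{a_2+k}{a_2+b_2}\Big).$$
Set
$$k_1=\frac{a_1C_{12}}{a_1+b_1+C_{12}},\qquad k_2=\frac{b_2C_{12}}{a_2+b_2+C_{12}},\qquad k_3=\frac{\Delta}{\alpha-\beta}.\tag{10}$$
At $k_1$ and $k_2$, respectively, the two arguments of $F$ are the two entries of $t_+$. At $k_3$, both equal $t_0$.

In the first row $F$ is increasing, so $R_{\rm DF}=\max\{r_1(k_1),r_2(k_2)\}$. In the second and third rows, $F$ increases up to $t_0>m$ and is nonincreasing afterwards, so
$$R_{\rm DF}=\max\{r_1(\min\{k_1,k_3\}),\ r_2(\min\{k_2,k_3\})\}.$$
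Also $R_0=\max\{r_1(0),r_2(0)\}$, and the case $\sigma<0$ follows by exchanging the relays. These are the expressions [1, (21)–(23)], with the corrected constants (10). The printed $k_1$ and $k_2$ carry additional terms inside a minimum, and the printed $k_3$ has denominator $\alpha+\beta$.

#### 3) Asymptotic Performance

**Corollary 3.1** ([1, Proposition 3.2])**.** *As $C_{12},C_{21}\to\infty$, both $R_{\rm DF}$ and $C_{\rm upper}$ tend to $F(t_\infty)$.*

*Proof:* By (5), $t_-\to0$ and $t_+\to1$, so $t^*\to t_\infty$. Now use (3) and (6). ∎

## IV. Conferencing Strategy II

Here $c_{12}=C_{12}$ and $c_{21}=C_{21}$. The zeros that defined (5) become
$$
t_-=\min\Big\{\frac{b_1-C_{21}}{a_1+b_1},\frac{a_2-C_{21}}{a_2+b_2}\Big\},\qquad
t_+=\max\Big\{\frac{b_1+C_{12}}{a_1+b_1},\frac{a_2+C_{12}}{a_2+b_2}\Big\}.\tag{11}
$$

**Theorem 4.1.** *Theorems 3.1–3.4 hold under strategy II, with (11) in place of (5).*

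*Proof:* The appendices cover both strategies. The proof of Theorem 3.3 uses only that $c_{12}$ and $c_{21}$ are affine and nonnegative on $[0,1]$, with $c_{12}$ nonincreasing and $c_{21}$ nondecreasing. The proof of Theorem 3.4 also uses that $t_+>\max\{p,q\}$ exactly when $C_{12}>0$, which is clear from (11). ∎

**Corollary 4.1.** *Let*
$$\theta_{12}=F(t_\infty)-(1-t_\infty)(a_2+b_1),\qquad \theta_{21}=F(t_\infty)-t_\infty(a_1+b_2).$$
*At most one of these numbers is positive. Under strategy II, if $C_{12}\ge\theta_{12}$ and $C_{21}\ge\theta_{21}$, then $R_{\rm DF}=C_{\rm upper}=F(t_\infty)$. If $t_\infty$ is the only maximizer of $F$ on $[0,1]$, these conditions are also necessary for $R_{\rm DF}=F(t_\infty)$.*

*Proof:* By (7), $\theta_{12}=\min\{u,v\}$ and $\theta_{21}=-\max\{u,v\}$ at $t_\infty$. Hence $\theta_{12}+\theta_{21}\le0$, and the two conditions say precisely that $t_\infty\in W$. Apply (3) and (6). ∎

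**Remark 4.1.** The threshold on $C_{12}+C_{21}$ derived in [1, Appendix C] is $\max\{\theta_{12},\theta_{21}\}$. Thus this finite total rate suffices, as asserted in [1, Proposition 4.1], when it is assigned to the appropriate link.

**Corollary 4.2** ([1, Proposition 4.2])**.** *If $C_{12}=C_{21}=C$, the DF rate under strategy II equals $C_{\rm upper}$ under strategy I.*

*Proof:* Under strategy I we have $c_{12}+c_{21}=C$. So $K+c_{21}$ and $L+c_{12}$ are the functions $K$ and $L$ of strategy II, and Theorem 4.1 applies. ∎

## V. Numerical Results

Table I lists exact values of (6) for four channels.

**Table I.** Rates in bits per channel use, for $C_{12}=C_{21}=1$.

| $(a_1,a_2,b_1,b_2)$ | $\sigma$ | Useful link | $R_0$ | Strategy I | Strategy II | $F(t_\infty)$ |
|---|---|---|---|---|---|---|
| $(2,1,1,2)$ | $1$ | $1\to2$ | $4/3$ | $3/2$ | $5/3$ | $2$ |
| $(3,1,3,2)$ | $2$ | $1\to2$ | $2$ | $15/7$ | $7/3$ | $7/3$ |
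| $(3,2,2,1)$ | $-1$ | $2\to1$ | $8/5$ | $5/3$ | $9/5$ | $2$ |
| $(6,1,3,2)$ | $0$ | none | $8/3$ | $8/3$ | $8/3$ | $8/3$ |

The next two examples show that the corrections are necessary.

First, take $(a_1,a_2,b_1,b_2)=(4,3,1,2)$ and $C_{12}=15$ under strategy I. The printed formulas [1, (17), (19), (21)] give $k_1=2/3$, $k_2=4/3$, and the rate $28/15$. However, $t=9/10$ and $(R_{11},R_{12},R_{21},R_{22})=(1/10,\,3/2,\,0,\,3/10)$ satisfy (4). Their total is $19/10>28/15$, in agreement with (6).

Second, take the first channel of Table I under strategy II, with $C_{12}=0$ and $C_{21}=2$. The sum $C_{12}+C_{21}$ meets the threshold $2$ of [1, Table II], and $C_{\rm upper}=2$. But $\sigma>0$, so the link $2\to1$ is useless and $R_{\rm DF}=4/3$.

## VI. Conclusion

For alternative relaying with a predetermined schedule and fixed link powers, the capacity is the maximum of $F$ over an interval of time fractions. The link $1\to2$ moves the right endpoint of this interval, and the link $2\to1$ moves the left one. The optimality of one-side conferencing, the closed-form DF rate, and the rule for choosing the link all follow from this description, under both conferencing strategies.

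## Appendix A: Proof of Theorem 3.1

This is the usual cut-set argument [11, Section 15.10]. Consider a code of length $n$ and rate $R$, with message $M$, time fraction $t$, and vanishing error probability. Any randomness of the encoders may be fixed. Let $\Omega$ be a set of nodes that contains $S$ but not $D$, and let $V_\tau$ be everything received outside $\Omega$ at time $\tau$. By Fano's inequality,
$$nR\le\sum_{\tau=1}^n I(M;V_\tau\mid V^{\tau-1})+o(n).$$

The inputs at time $\tau$ of the nodes outside $\Omega$ are functions of $V^{\tau-1}$. Links starting at these nodes therefore supply only independent noise. An active Gaussian link from $\Omega$ to its complement contributes at most its output entropy minus its noise entropy, which is at most $\mathcal C$ of its mean SNR at time $\tau$. A conferencing link from $\Omega$ to its complement contributes at most the number of bits it carries.

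Sum over $\tau$, and use the concavity of $\mathcal C$ with the power constraints. Up to $o(1)$, the rate $R$ is at most the sum of the right-hand sides in (4) over the links leaving $\Omega$. The sets $\{S\}$, $\{S,1,2\}$, $\{S,1\}$ and $\{S,2\}$ give $A(t)$, $B(t)$, $K(t)$ and $L(t)$, respectively. ∎

## Appendix B: Proof of Theorem 3.2

We use only the Gaussian channel coding theorem: every rate below $\mathcal C(\gamma)$ is achievable with vanishing error probability on a complex Gaussian link of SNR $\gamma$ [11, Chapter 9].

Fix a solution of (4) and $\epsilon>0$, and let each pair of consecutive slots contain $n$ channel uses. In a slot $k$ in which relay $i$ listens, the source sends it two fresh bit strings, of lengths $\lfloor(1-\epsilon)nR_{ii}\rfloor$ and $\lfloor(1-\epsilon)nR_{i,3-i}\rfloor$. The relay decodes both and forwards the first in slot $k+1$.

Under strategy I, the second string crosses the conferencing link in slot $k+1$, and the other relay forwards it in slot $k+2$. Under strategy II, it crosses in slots $k+1$ and $k+2$, and is forwarded in slot $k+4$.

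Each transmitter concatenates the strings that are due on a link and encodes them with a point-to-point code. The six inequalities in (4) ensure that all six links can carry their loads. For a fixed number $N$ of slot pairs, the union bound shows that the error probability vanishes as $n\to\infty$. Emptying the relays takes at most four more slots. Letting $N\to\infty$ and $\epsilon\to0$ gives the rate $\sum_{i,j}R_{ij}$. ∎
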